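# The Sample Size Needed to Refute a Common Reducing Subspace Model at a Given Alternative

Claude

*Autonomous unpublished manuscript*

SUMMARY: The common reducing subspace model says that several $p\times p$ covariance matrices differ only inside a shared invariant subspace of dimension $u$. We ask how many Wishart degrees of freedom $N$ are needed to refute it when the true differences span $r$ dimensions but lie in no small invariant subspace. Put
$$N_*=\min\{p^{1/2}u^{3/2}r^{-2},\ p^{5/8}u^{7/8}r^{-3/2}\}.$$
Suppose that the truth is well conditioned, that its spectrum has no wide gaps, and that $u/r$ exceeds a constant. We construct a mixture of models of dimension at most $u$, each with exactly the true covariance and precision differences, that no test can distinguish from the truth when $N+\log u\ll N_*$. Conversely, suppose that the spectrum and the differences are evenly spread, the differences have constant size, the groups are comparable, and $u/p$ is below a constant. Then a test designed for the given alternative succeeds against all bounded null models when $N\gg N_*$. Under these conditions, with $r=1$ and $N\asymp p$, the largest dimension that can be refuted has order $p^{3/7}$.

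KEY WORDS: Covariance reducing model; Dimension selection; Envelope models; Lower bound; Reducing subspace; Weyl–von Neumann theorem.

## 1. Introduction

This article concerns the extent to which data can check, or benefit from, the assumption that several covariance matrices share a reducing subspace. Wang, Zhang and Li (2019) introduced this assumption to compare brain networks across populations. They showed that it handles covariance and precision differences together, proved an efficiency gain for fixed $p$, and proposed a criterion for selecting the dimension $u$. High-dimensional testing was left open. They also compared their model with the covariance reducing model of Cook and Forzani (2008), which requires only that the differences span a subspace of small dimension $r$. The two models can be far apart, since $r=1$ is compatible with an envelope of dimension $p$.

We determine, under regularity conditions on the spectrum, the order of the sample size at which this distinction becomes visible. Our contribution has three parts. First, we prove a lower bound at each fixed, well-conditioned alternative. It covers all tests, including those designed with full knowledge of that alternative. Second, the null models in the lower bound reproduce both the covariance differences and the precision differences exactly. Below the critical sample size, an accuracy guarantee for these differences that holds uniformly under the envelope assumption therefore also holds at the alternative, where the assumption may fail. Third, we give a test that matches the lower bound in $p$, $u$ and $r$ simultaneously for evenly spread alternatives. This test uses the alternative, and its purpose is to show that the lower bound is sharp. We do not claim that a test without this knowledge attains the same rate.

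There is a substantial literature on choosing an envelope dimension. It includes likelihood ratio tests (Cook et al., 2010; Schott, 2013) and information criteria whose consistency is proved for fixed $p$ (Zhang and Mai, 2018). High-dimensional tests exist for a specified covariance matrix (Cai and Ma, 2013), for eigenspaces (Silin and Fan, 2020), and for the dimension of the linear span of many covariance matrices (Mei et al., 2026). In our null hypothesis, the invariant subspace and its eigenvalues are both free. We know of no earlier determination of the sample size for this problem. An arbitrarily small perturbation can raise the envelope dimension, so the meaningful inference is one-sided, as in Donoho (1988). Our results concern the feasible side, which is to show that the dimension is large.

A second line of related work is the perturbation theory of self-adjoint operators. It supplies several of our tools, and Section 2.4 describes the connection. The statistical tools of a second moment lower bound and unbiased quadratic statistics are standard (Ingster and Suslina, 2003; Cai and Ma, 2013).

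## 2. Model

### 2.1 *Preparations*

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$, and $[A,B]=AB-BA$.

The data are independent matrices $D_{i,k}\sim W_p(\Delta_k/d,d)$, for $i=1,\dots,n_k$ and $k=1,\dots,K$, with $d$ an integer. Put $N_k=n_kd$ and $N=\sum_kN_k$. By sufficiency, it is equivalent to observe $N_k$ independent centered normal vectors with covariance $\Delta_k$ in group $k$. We use this form and allow randomized tests. The law of the data under $\theta=(\Delta_1,\dots,\Delta_K)$ is $\mathbb P_\theta$.

Let $\Phi_k=\Delta_k^{-1}$, and abbreviate $\Delta=\Delta_1$ and $\Phi=\Phi_1$. Define
$$\mathcal C=\sum_k\operatorname{span}(\Delta_k-\Delta),\qquad \mathcal P=\sum_k\operatorname{span}(\Phi_k-\Phi).$$
Since $\Phi_k-\Phi=-\Phi(\Delta_k-\Delta)\Phi_k$, we have $\mathcal C=\Delta\mathcal P$. Their common dimension $r$ is the dimension of the covariance reducing model. We write $\tau(\theta)$ for the collection of all differences $\Delta_j-\Delta_k$ and $\Phi_j-\Phi_k$.

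### 2.2 *The hypothesis and the alternative*

The common reducing subspace model of dimension $u$ is
$$\Delta_k=\Gamma\Omega_k\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T,\qquad k=1,\dots,K,\tag{1}$$
where $(\Gamma,\Gamma_0)$ is orthogonal and $\Gamma$ has $u$ columns. Equivalently, some $u$-dimensional invariant subspace of $\Delta$ contains $\mathcal C$. The smallest such $u$ is the envelope dimension.

Throughout, we fix an alternative $\theta$ with $r\ge1$ whose matrices have all their eigenvalues in $[1/M,M]$. The null hypothesis $\Theta_u$ consists of all positive definite tuples $\theta'$ with envelope dimension at most $u$ and $\max_k\|\Delta_k'\|\le2M$. Positive constants $c,C$, with or without subscripts, depend only on $M$.

Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $\Delta$. For an interval $\mathcal I$, let $P_{\mathcal I}$ be the corresponding spectral projection. We use the following conditions where indicated.

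**(C1)** $\lambda_j-\lambda_i\le M(j-i+r)/p$ for all $i<j$.

**(C2)** For every interval $\mathcal I$, $\operatorname{tr}P_{\mathcal I}\le M(p|\mathcal I|+r)$ and $\|P_{\mathcal I}P_{\mathcal C}\|^2\le M(|\mathcal I|+r/p)$.

**(C3)** $\sum_k(\Delta_k-\Delta)^2\ge P_{\mathcal C}/M$, and $N_k\ge N/M$ for all $k$.

Condition (C1) excludes wide spectral gaps. Condition (C2) says that neither the eigenvalues nor the differences concentrate on a short part of the spectrum. Condition (C3) makes the differences non-negligible and the groups comparable. Section 5 gives an example satisfying all three for every $p$ and $r$.

### 2.3 *Existence of unbiased reducing perturbations*

We construct a random perturbation of $\Delta$ that has mean zero and always creates a small invariant subspace containing $\mathcal C$. The idea is to turn the Krylov sequence of $\mathcal P$ gradually into a randomly placed copy of itself, and then to terminate the copy. We do this separately on short pieces of the spectrum.

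Let $\mathcal W$ be spanned by $m$ orthonormal eigenvectors of $\Delta$ with eigenvalues in $[a,(1+w)a]$. Let $q\ge2$ be an integer with $m\ge20rq$. All operators in this subsection act on $\mathcal W$. Put $S=a^{-1}\Delta|_{\mathcal W}-I$, so that $0\le S\le wI$, and let
$$\mathcal K_j=\sum_{i=0}^jS^iP_{\mathcal W}\mathcal P,\qquad \mathcal K_{-1}=\{0\}.$$
Let $\Pi_j$ project onto $\mathcal K_j\ominus\mathcal K_{j-1}$. Then $\Pi_iS\Pi_j=0$ whenever $|i-j|>1$. Let $\Pi$ project onto $\mathcal K_{q+1}$, whose dimension is $\ell\le r(q+2)\le2rq$.

Let $G$ be a uniformly random linear isometry from $\mathcal K_{q+1}$ into $\mathcal Z=\mathcal W\ominus\mathcal K_{q+2}$, extended by zero. Put $Q=I-GG^T$. For a nonrandom symmetric matrix $H$, define
$$B=\tan\Big(\frac{\pi}{2q}\Big)\sum_{j=1}^q(\Pi_{j+1}S\Pi_j-\Pi_jS\Pi_{j+1}),$$
$$S'=QHQ+GSG^T+GB+B^TG^T,\qquad E_{\mathcal W}=S'-S.\tag{2}$$
If $\ell=0$, we take $H=S$ and $E_{\mathcal W}=0$.

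PROPOSITION 1: *There is a choice of $H$, with $\|H-S\|\le Cw\ell/m$, for which the following hold.*

*(i) $\mathbb EE_{\mathcal W}=0$, $\|E_{\mathcal W}\|\le Cw$ and $\|E_{\mathcal W}\|_F^2\le Cw^2\ell$.*

*(ii) $E_{\mathcal W}$ vanishes on $P_{\mathcal W}\mathcal P$.*

*(iii) For every $G$, the matrix $S'$ has an invariant subspace of dimension at most $\ell$ that contains $P_{\mathcal W}\mathcal C$.*

The perturbation has two parts. The term $GB+B^TG^T$ links known directions to random ones, and has norm $O(w/q)$. The remainder has norm $O(w)$, but it is even in $G$ and vanishes on $\mathcal K_{q+1}$. Balancing the visibility of these two parts produces the exponents in $N_*$.

### 2.4 *Connections with spectral perturbation theory*

The proof of the Weyl–von Neumann theorem (Kato, 1976, Chapter X) gives a single null model near $\theta$. One cuts the spectrum into about $u/r$ equal intervals and decouples each subspace $P_{\mathcal I}\mathcal C$ from its complement. The perturbation has squared Frobenius norm $O(r^2/u)$, so it is undetectable when $N\ll u/r^2$. This gives nothing when $N\ge p$. Proposition 2 below shows that, under (C2) and (C3), no single null model is closer in order of magnitude. A stronger lower bound therefore needs a mixture.

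The gradual rotation in (2) adapts the exchange technique of Berg (1975). Here the receiving subspace is random, and the construction is corrected to be exactly unbiased.

Our test starts from the commutator obstruction to removing continuous spectrum (Voiculescu, 1979), together with the smoothing estimate of Kato (1966). To reach $N_*$, we need this obstruction in a norm much weaker than the Frobenius norm. The regularity estimate that allows this is modeled on the commutator argument of Constantin, E and Titi (1994).

## 3. Testing

### 3.1 *Separation from the null hypothesis*

We work in an eigenbasis of $\Delta$. For a bandwidth $h>0$, define
$$\omega_{jl}=(1+|\lambda_j-\lambda_l|/h)^{-1/3},\qquad \|A\|_h=\|\omega\circ A\|_F,$$
where $\circ$ is the entrywise product. Define an antisymmetric matrix $X$ by
$$X_{jl}=(P_{\mathcal C})_{jl}\,\frac{\lambda_j-\lambda_l}{(\lambda_j-\lambda_l)^2+\epsilon^2},\qquad \epsilon=c_0r/u.\tag{3}$$

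PROPOSITION 2: *Assume (C2) and (C3). There are constants $c_0,c_1$ such that the following holds for $r\le u\le c_0p$. We have $\|X\|\le C$ and $\|X\|_F^2\le Cu$. Moreover, for every $h>0$ and $\theta'\in\Theta_u$, the matrices $E_k=\Delta_k'-\Delta_k$ satisfy at least one of*
$$\|E_1\|_h^2\ge uh^2,\qquad \|E_1X\|_h^2\ge c_1r^2/u,\qquad \max_k\|E_kP_{\mathcal C}\|_F^2\ge c_1r.\tag{4}$$

The weights discount pairs of distant eigenvalues. This lowers the variance with which the quantities in (4) can be estimated.

### 3.2 *Test statistics and bandwidth*

Let $S_k^{(1)}$ and $S_k^{(2)}$ be the sample second moment matrices of two disjoint sets of $\lfloor N_k/2\rfloor$ vectors from group $k$. For a linear map $\mathcal L$ on matrices, the statistic
$$U_k(\mathcal L)=\big\langle\mathcal L(S_k^{(1)}-\Delta_k),\ \mathcal L(S_k^{(2)}-\Delta_k)\big\rangle_F$$
is unbiased for $\|\mathcal L(E_k)\|_F^2$. We take $h=(r/u)(p/u)^{1/4}$ and use the following $K+2$ statistics.

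| Map | Groups | Threshold |
|---|---|---|
| $\mathcal L_1(A)=\omega\circ A$ | $k=1$ | $b_1=uh^2$ |
| $\mathcal L_2(A)=\omega\circ(AX)$ | $k=1$ | $b_2=c_1r^2/u$ |
| $\mathcal L_3(A)=AP_{\mathcal C}$ | all $k$ | $b_3=c_1r$ |

The test $\psi_\theta$ rejects $\Theta_u$ when every statistic is less than half its threshold. If some $N_k<2$, it does not reject.

## 4. Theory

For $r\le u\le p$, put $q_*=\min\{u/r,(p/u)^{1/4}\}$ and
$$N_*=\Big(\frac{u^2p\,q_*}{r^3}\Big)^{1/2}=\min\Big\{\frac{p^{1/2}u^{3/2}}{r^2},\ \frac{p^{5/8}u^{7/8}}{r^{3/2}}\Big\}.\tag{5}$$
We first give the lower bound and its consequences, and then show that it is attained. The bounds are nonasymptotic.

THEOREM 1: *There are constants $C_0,C$ such that the following holds for $C_0r\le u\le p$.*

*(a) Under (C1), there is a probability distribution $\pi$ on $\{\theta'\in\Theta_u:\tau(\theta')=\tau(\theta)\}$ such that*
$$\mathrm{TV}\Big(\mathbb P_\theta,\int\mathbb P_{\theta'}\,\pi(d\theta')\Big)\le C\,\frac{N+\log u}{N_*}.$$

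*(b) Without (C1), the same statement holds with $(u/r)^{3/2}$ in place of $N_*$.*

The theorem places no restriction on the orientation of $\mathcal C$, the number of groups, or their relative sizes. The bound in (b) is free of $p$. For fixed $r$, it says that every well-conditioned covariance reducing model is indistinguishable from a mixture of models (1) once $u\gg N^{2/3}$.

COROLLARY 1: *Under either part of Theorem 1, let $\delta$ be the stated bound.*

*(i) If a selector $\hat u$ satisfies $\mathbb P_{\theta'}(\hat u>u)\le\alpha$ on $\Theta_u$, then $\mathbb P_\theta(\hat u>u)\le\alpha+\delta$. Likewise, a level $\alpha$ test of $\Theta_u$ has power at most $\alpha+\delta$ at $\theta$.*

*(ii) For every estimator $\hat\tau$ and every loss $L$ with values in $[0,1]$,*
$$\mathbb E_\theta L\{\hat\tau,\tau(\theta)\}\le\sup_{\theta'\in\Theta_u:\ \tau(\theta')=\tau(\theta)}\mathbb E_{\theta'}L\{\hat\tau,\tau(\theta')\}+\delta.$$

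Both parts follow by averaging over $\pi$. Part (i) applies to the selection criterion of Wang et al. (2019), to that criterion with any other penalty, and to any replacement for it. Part (ii) limits how far the efficiency theory can extend to high dimensions. When $\delta$ is small, model (1) gives no uniform guarantee for the differences beyond what the same estimator achieves at $\theta$, where only the rank constraint need hold.

THEOREM 2: *Assume (C2), (C3) and $r\le u\le c_0p$. The test of Section 3.2 satisfies*
$$\sup_{\theta'\in\Theta_u}\mathbb P_{\theta'}(\psi_\theta\text{ rejects})+\mathbb P_\theta(\psi_\theta\text{ does not reject})\le C\,\frac{N_*}{N}.$$

Since $N_*\ge(p/r)^{1/2}$, the logarithm in Theorem 1(a) is negligible when $r=o(p/\log^2p)$. Assume this, together with (C1)–(C3) and $C_0r\le u\le c_0p$. Then the smallest possible sum of the two error probabilities tends to one if $N/N_*\to0$, and to zero if $N/N_*\to\infty$. We have not determined the limiting power when $N\asymp N_*$.

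## 5. An example

Take two groups of equal size. For $s=1,\dots,r$, let $\gamma_s$ be the normalized indicator vector of $\{j\le p:j\equiv s \pmod r\}$. Put
$$\Delta_1=\operatorname{diag}(1+1/p,\ 1+2/p,\ \dots,\ 2),\qquad \Delta_2=\Delta_1+\sum_{s=1}^r\gamma_s\gamma_s^T.$$
The eigenvalues of $\Delta_1$ are distinct and $\sum_s\gamma_s$ has no zero coordinate, so the envelope dimension is $p$.

Each residue class has at least $p/(2r)$ members, of which at most $p|\mathcal I|/r+1$ have their eigenvalue in $\mathcal I$. Hence $\|P_{\mathcal I}P_{\mathcal C}\|^2\le2(|\mathcal I|+r/p)$. The remaining requirements are immediate, so (C1)–(C3) hold with $M=3$. Taking $p=\lceil u/c_0\rceil$ in Theorem 2 shows that the order $(u/r)^{3/2}$ in Theorem 1(b) cannot be improved.

For $r=1$, solving $N_*\asymp N$ gives four regimes.

| Degrees of freedom | Order of the largest refutable dimension |
|---|---|
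| $N\ll p^{1/2}$ | at most a constant |
| $p^{1/2}\ll N\le p^{4/5}$ | $N^{2/3}p^{-1/3}$ |
| $p^{4/5}\le N\ll p^{3/2}$ | $N^{8/7}p^{-5/7}$ |
| $N\gg p^{3/2}$ | $p$ |

In particular, let $N\asymp p$ and $u\gg p^{3/7}$. Then no valid test of dimension $u$ has asymptotic power above its level, although the true dimension is $p$.

## Supplementary Materials

### A1. *Proof of Proposition 1*

Assume $\ell\ge1$. Let $Z=P_{\mathcal Z}$, $Z_0=I-Z$, $m'=\dim\mathcal Z$ and $\rho=\ell/m'$. Since $r(q+3)\le m/8$, we have $m'\ge7m/8$ and $\rho\le1/8$. Also $\tan\{\pi/(2q)\}\le2/q$, so
$$\|B\|\le4w/q.\tag{A1}$$

*Choice of $H$.* The map $Y\mapsto\mathbb E(QYQ)$ preserves the traceless symmetric operators on $\mathcal Z$. It is self-adjoint and commutes with orthogonal conjugation. These operators form an irreducible representation of the orthogonal group, so the map acts on them as a scalar $\beta$. From
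$$\beta\|Y\|_F^2=\mathbb E\|QYQ\|_F^2=(1-2\rho)\|Y\|_F^2+\mathbb E\|G^TYG\|_F^2$$
we get $1-2\rho\le\beta\le1$. Let $S^\circ=ZSZ-\operatorname{tr}(ZS)Z/m'$, and set
$$H=Z_0SZ_0+\frac{ZSZ_0+Z_0SZ}{1-\rho}+\frac{S^\circ}{\beta}+\frac{\operatorname{tr}(ZS)-\operatorname{tr}(\Pi S)}{m'(1-\rho)}Z.$$
Comparing blocks, and using $|\operatorname{tr}(\Pi S)|\le\ell w$, gives $\|H-S\|\le C\rho w$.

*Part (i).* We have $\mathbb EG=0$, $\mathbb EQ=I-\rho Z$ and $\mathbb E(GSG^T)=\operatorname{tr}(\Pi S)Z/m'$. Substitution in (2) gives $\mathbb ES'=S$. Expanding $Q$ gives
$$E_{\mathcal W}=(H-S)+GSG^T-GG^TH-HGG^T+GG^THGG^T+GB+B^TG^T.\tag{A2}$$
Each term after the first has rank at most $\ell$ and norm at most $Cw$. The first has squared Frobenius norm at most $Cm\rho^2w^2\le C\ell w^2$. This proves (i).

*Part (ii).* Since $S\mathcal K_{q+1}\subseteq\mathcal K_{q+2}$, we have $ZS\Pi=0$. Hence $H\Pi=S\Pi$ and $QHQ\Pi=S\Pi$. Together with $QG=0$, $G^TG=\Pi$ and $B^T=-B$, this gives
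$$S'\Pi=S\Pi+GB,\qquad S'G=GS\Pi-B.\tag{A3}$$
As $B\Pi_0=0$, we obtain $E_{\mathcal W}\Pi_0=0$.

*Part (iii).* Put $\alpha_0=0$, and $\alpha_j=(j-1)\pi/(2q)$ for $1\le j\le q+1$. Define
$$V_j=(\cos\alpha_j\,I+\sin\alpha_j\,G)\Pi_j,\qquad 0\le j\le q+1.$$
For $i,j\le q+1$ with $|i-j|\le1$, we have $\Pi_iB\Pi_j=\tan(\alpha_i-\alpha_j)\Pi_iS\Pi_j$. By (A3) and the addition formulas,
$$S'V_j=\cos\alpha_j(S+GB)\Pi_j+\sin\alpha_j(GS-B)\Pi_j=\sum_{\substack{0\le i\le q+1\\|i-j|\le1}}\frac{V_iS\Pi_j}{\cos(\alpha_i-\alpha_j)}.$$
The only other possible term is $\cos\alpha_{q+1}\Pi_{q+2}S\Pi_{q+1}$, which vanishes because $\alpha_{q+1}=\pi/2$.

Thus $\sum_j\operatorname{span}(V_j)$ is invariant and has dimension at most $\ell$. Since $\alpha_0=\alpha_1=0$, it contains $\mathcal K_1$, and hence contains $\Delta P_{\mathcal W}\mathcal P=P_{\mathcal W}\mathcal C$. ∎

### A2. *Proof of Theorem 1*

We use two standard facts. First, Haar measure on $SO(n)$, $n\ge3$, satisfies a logarithmic Sobolev inequality with constant $O(1/n)$ in the Frobenius metric (Meckes, 2019, Chapter 5). So does the product of two copies. By Bobkov and Götze (1999, Theorem 2.1), every smooth $f$ on this product satisfies
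$$\mathbb Ee^{f-\mathbb Ef}\le\mathbb E\exp(C|\nabla f|^2/n).\tag{A4}$$

Second, for a fixed matrix $A$ and $s\ge0$ with $s\|A\|^2\le cm$,
$$\mathbb E\exp(s\|AG\|_F^2)\le\exp(Cs\ell\|A\|_F^2/m).\tag{A5}$$
To see this, realize $G$ as the polar factor of an $m'\times\ell$ standard normal matrix $\Xi$, and restrict $A$ to $\mathcal Z$. Then $\mathbb E(\Xi\mid G)=\kappa G$, where $\kappa$ is at least the expected smallest singular value of $\Xi$. Hence $\kappa\ge\sqrt{m'}-\sqrt\ell\ge c\sqrt m$ (Davidson and Szarek, 2001). By Jensen's inequality, the left side of (A5) is at most $\det(I-2sA^TA/\kappa^2)^{-\ell/2}$, which gives the claim.

Fix an absolute constant $w_0$ such that $\|E_{\mathcal W}\|\le1/2$ whenever $w\le w_0$.

LEMMA A1: *In Proposition 1, let $w\le w_0$. Put $R=(I+S)^{-1}$ and $\tilde E=R^{1/2}E_{\mathcal W}R^{1/2}$, and let $\tilde E'$ be an independent copy. Let $f$ be either $\operatorname{tr}(\tilde E\tilde E')$ or $-\log\det(I-\tilde E\tilde E')$. For $|t|w^2\le cm$,*
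$$\log\mathbb Ee^{t(f-\mathbb Ef)}\le Ct^2w^4\Big(\frac{r}{q^3m}+\frac{r^2q^2}{m^2}\Big).$$

*Proof.* Write $E=E_{\mathcal W}$, and let $E'$ be the copy, built from $G'$. Realize $G$ and $G'$ by applying independent Haar elements of $SO(\mathcal Z)$ to a fixed isometry.

With $G'$ fixed, $df=\operatorname{tr}(F\,dE)$, where in the two cases
$$F=R^{1/2}\tilde E'R^{1/2}\qquad\text{or}\qquad F=R^{1/2}(I-\tilde E'\tilde E)^{-1}\tilde E'R^{1/2}.$$
In either case $F$ is symmetric, and $\|FA\|_F\le\frac43\|E'RA\|_F$ for all $A$. By (A2), the derivative in a direction $\dot G$ is the inner product of $\dot G$ with
$$2\{FGS-(HF+FH)G+(HGG^TF+FGG^TH)G+FB^T\}.$$
Using (A1) and $B^T=\Pi B^T$, the squared gradient in the first rotation is at most
$$C\big\{w^2\|E'RG\|_F^2+\|E'RHG\|_F^2+w^2q^{-2}\|E'R\Pi\|_F^2\big\}.$$
Applying (A2) to $E'$ also gives
$$\|E'R\Pi\|_F^2\le C\big\{w^2\ell^3/m^2+w^2\ell/q^2+w^2\|\Pi RG'\|_F^2+\|\Pi RHG'\|_F^2\big\}.$$
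The same bounds hold with the two rotations exchanged.

Therefore $|\nabla f|^2$ is at most $Cw^4(\ell/q^4+\ell^2/m)$ plus eight terms of the form $\|AG\|_F^2$ or $\|AG'\|_F^2$. In each term, $A$ is independent of the isometry that it multiplies, and
$$\|A\|\le Cw^2,\qquad \|A\|_F^2\le Cw^4\ell.$$
Apply (A4) to $tf$ and separate the eight terms by Hölder's inequality. Then apply (A5) conditionally on $A$, with $s=Ct^2/m$. Its hypothesis follows from $|t|w^2\le cm$. We obtain
$$\log\mathbb Ee^{t(f-\mathbb Ef)}\le Ct^2w^4\{\ell/(q^4m)+\ell^2/m^2\},$$
and $\ell\le2rq$ completes the proof. ∎

*Step 1: the mixture.* Partition an eigenbasis of $\Delta$ into blocks. On some blocks apply Proposition 1, with common values of $q$ and $w\le w_0$, and leave the others unchanged. Let $E$ be the direct sum of the independent perturbations $aE_{\mathcal W}$, where $a$ is the scale of the block. Let $\pi$ be the law of
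$$\theta'=(\Delta_1+E,\dots,\Delta_K+E).$$
Add the subspaces from Proposition 1(iii) to the unchanged blocks. This gives an invariant subspace of $\Delta+E$ that contains $\mathcal C$. In Step 3 we choose the blocks so that the sum of the values $\ell$ and the dimensions of the unchanged blocks is at most $u$.

By Proposition 1(ii), $E\mathcal P=0$, so $\Phi_kE=\Phi E$ for every $k$. The matrix $\tilde E=\Phi^{1/2}E\Phi^{1/2}$ has norm at most $1/2$. Hence $\Delta_k/2\le\Delta_k+E\le3\Delta_k/2$, and $\theta'\in\Theta_u$.

The covariance differences are unchanged by construction. The precision differences are also unchanged, since
$$(\Delta_k+E)^{-1}-(\Delta+E)^{-1}=(I+\Phi E)^{-1}(\Phi_k-\Phi)=\Phi_k-\Phi.$$

*Step 2: the divergence.* Let $\sigma>0$ satisfy
$$\sigma^2\ge\sum_{\text{perturbed blocks}}w^4\Big(\frac r{q^3m}+\frac{r^2q^2}{m^2}\Big).\tag{A6}$$
We show that the total variation distance is at most $C(N+\log u)\sigma$. We may assume $(N+\log u)\sigma\le c$, as the claim is otherwise trivial.

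Let $\tilde E'$ be an independent copy of $\tilde E$. Put $Y=\tilde E\tilde E'$ and $\Psi=-\log\det(I-Y)$. Gaussian integration, with $\Phi_kE=\Phi E$, shows that the chi-square divergence of the mixture from $\mathbb P_\theta$ satisfies
$$1+\chi^2=\mathbb E\prod_k\det(I-\Phi_kE\Phi_kE')^{-N_k/2}=\mathbb Ee^{N\Psi/2}.\tag{A7}$$
Both $\Psi$ and $\operatorname{tr}Y$ are sums over independent blocks. Also $\sigma\ge w^2/m$ for each perturbed block. Lemma A1 therefore gives
$$\mathbb Ee^{t(f-\mathbb Ef)}\le e^{Ct^2\sigma^2}\qquad\text{for } f\in\{\Psi,\operatorname{tr}Y\},\quad |t|\le c/\sigma.\tag{A8}$$

It remains to bound $\mathbb E\Psi=\sum_{j\ge1}\mathbb E\operatorname{tr}(Y^j)/j$. The first term is zero by Proposition 1(i). For $j\ge2$, define
$$T_{i_1\cdots i_{2j}}=\mathbb E(\tilde E_{i_1i_2}\tilde E_{i_3i_4}\cdots\tilde E_{i_{2j-1}i_{2j}}).$$
Independence and the Cauchy–Schwarz inequality give
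$$|\mathbb E\operatorname{tr}(Y^j)|=\Big|\sum T_{i_1\cdots i_{2j}}T_{i_2\cdots i_{2j}i_1}\Big|\le\sum T_{i_1\cdots i_{2j}}^2=\mathbb E(\operatorname{tr}Y)^j\le(C_2j\sigma)^j.$$
The last inequality follows from (A8) at $t=\pm c/\sigma$. Thus the terms with $2\le j\le j_0=\lfloor1/(2C_2\sigma)\rfloor$ sum to at most $C\sigma^2$.

For larger $j$, use
$$|\operatorname{tr}(Y^j)|\le4^{1-j}\|\tilde E\|_F\|\tilde E'\|_F\le Cu4^{-j}.$$
These terms sum to at most $Cu4^{-j_0}$, which is at most $C\sigma^2$ because $\sigma\log u\le c$. Hence $\mathbb E\Psi\le C\sigma^2$.

By (A7) and (A8), $1+\chi^2\le\exp(CN^2\sigma^2)$. The total variation distance is at most $\frac12\sqrt{\chi^2}\le CN\sigma$.

*Step 3: the blocks.* Put $J_0=\lceil2M^2/w_0\rceil$ and $C_0=80J_0$. For part (a), take
$$q=\Big\lfloor\min\Big\{\frac u{40rJ_0},\ 2\Big(\frac pu\Big)^{1/4}\Big\}\Big\rfloor,\qquad J=\Big\lfloor\frac u{40rq}\Big\rfloor.$$
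Then $q\ge2$, $J\ge J_0$, $q\asymp q_*$ and $J\asymp u/(rq)$.

Divide the eigenvectors into $J$ consecutive blocks whose sizes differ by at most one. Each has $m\ge p/(2J)\ge20rq$. By (C1), we may take $w=2M^2/J\le w_0$. Perturb every block, so that the values $\ell$ sum to at most $2rqJ\le u$. The sum in (A6) is at most
$$C\Big(\frac r{J^2q^3p}+\frac{r^2q^2}{Jp^2}\Big)\le C\Big(\frac{r^3}{u^2pq}+\frac{r^3q^3}{up^2}\Big)\le\frac C{N_*^2},$$
where the last step uses $q^4\le16p/u$. This proves (a).

For part (b), take $q=2$ and $J=\lfloor u/(40r)\rfloor$. Form blocks by cutting $[1/M,M]$ into $J$ equal intervals, and take $w=M^2/J\le w_0$. Perturb exactly those blocks with $m\ge40r$. Every block contributes at most $40r$ dimensions, so the total is at most $u$. The sum in (A6) is at most $CJw^4\le C(r/u)^3$. This proves (b). ∎

### A3. *Proof of Proposition 2*

For a complex matrix $A$, put $A_t=e^{\mathrm it\Delta}Ae^{-\mathrm it\Delta}$ and
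$$\operatorname{osc}(A)=\sup_{0<t\le1/h}\frac{\|A_t-A\|_F}{(ht)^{2/3}}.$$
This is finite because $t\mapsto A_t$ is smooth.

LEMMA A2: *For all matrices $A,Z$ and all $0<s\le1$,*
$$|\operatorname{tr}(AZ)|\le C\|A\|_h\{s^{-1/3}\|Z\|_F+s^{1/3}\operatorname{osc}(Z)\}.$$

*Proof.* The entries of $A$ with $|\lambda_j-\lambda_l|\le h/s$ have Frobenius norm at most $(2/s)^{1/3}\|A\|_h$. They give the first term.

For $i\ge0$, consider the band $2^ih/s<|\lambda_j-\lambda_l|\le2^{i+1}h/s$. There $A$ has Frobenius norm at most $(2^{i+2}/s)^{1/3}\|A\|_h$. At $t=s/(2^ih)$, we have $|e^{\mathrm it(\lambda_j-\lambda_l)}-1|\ge1/2$ throughout the band. So $Z$ has Frobenius norm at most $2(s/2^i)^{2/3}\operatorname{osc}(Z)$ there. Multiplying these bounds and summing over $i$ gives the second term. ∎

LEMMA A3: *If $E$ is symmetric and an orthogonal projection $P$ commutes with $\Delta+E$, then $\operatorname{osc}(P)\le C\|E\|_h/h$.*

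*Proof.* Let $g(t)=\|P_t-P\|_F^2=2\operatorname{tr}P-2\operatorname{tr}(P_tP)$, and put $Z=[P_t,P]$. Commutation gives $\operatorname{tr}\{(\Delta+E)Z\}=0$. Hence
$$g'(t)=-2\mathrm i\operatorname{tr}(\Delta Z)=2\mathrm i\operatorname{tr}(EZ).$$
For $0<t\le1/h$, we have
$$\|Z\|_F\le2\|P_t-P\|_F\le2(ht)^{2/3}\operatorname{osc}(P).$$
The identity $Z_v-Z=[P_{t+v}-P_t,P_v]+[P_t,P_v-P]$ shows that $\operatorname{osc}(Z)\le4\operatorname{osc}(P)$. Lemma A2 with $s=ht$ now yields
$$|g'(t)|\le C\|E\|_h\operatorname{osc}(P)(ht)^{1/3}.$$
Integrating from zero gives $g(t)\le Ch^{-1}\|E\|_h\operatorname{osc}(P)(ht)^{4/3}$. Dividing by $(ht)^{4/3}$ and taking the supremum, we get $\operatorname{osc}(P)^2\le Ch^{-1}\|E\|_h\operatorname{osc}(P)$. ∎

*Bounds on $X$.* Entrywise integration in (3) gives $[\Delta,X]=P_{\mathcal C}-T$, where
$$T=\frac\epsilon2\int_{\mathbb R}e^{-\epsilon|t|}(P_{\mathcal C})_t\,dt,\qquad \mathrm iX=\frac12\int_{\mathbb R}\operatorname{sgn}(t)e^{-\epsilon|t|}(P_{\mathcal C})_t\,dt.\tag{A9}$$
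Put $L_y=\epsilon\{(\Delta-yI)^2+\epsilon^2I/4\}^{-1}$, so that $\int L_y\,dy=2\pi I$. By Plancherel's theorem, every vector $x$ satisfies
$$\int e^{-\epsilon|t|}\|P_{\mathcal C}e^{-\mathrm it\Delta}x\|^2dt=\frac1{2\pi}\int\|P_{\mathcal C}L_yx\|^2dy\le\sup_y\|P_{\mathcal C}L_yP_{\mathcal C}\|\,\|x\|^2.$$
Suppose $\epsilon\ge r/p$. Cut the line into intervals of length $\epsilon$, starting from $y$, and apply (C2) to each. This gives
$$\|P_{\mathcal C}L_yP_{\mathcal C}\|\le\sum_{i\in\mathbb Z}\frac{CM(\epsilon+r/p)}{\epsilon(1+i^2)}\le C.$$
Hence $\|T\|\le C_1\epsilon$ for some $C_1\ge1$. We fix $c_0=1/(4C_1)$. Then $u\le c_0p$ ensures $\epsilon\ge r/p$, and $\|T\|\le r/(4u)$.

Each $(P_{\mathcal C})_t$ is positive semidefinite with trace $r$. So (A9) gives $-T/\epsilon\le\mathrm iX\le T/\epsilon$, and shows that the trace norm of $X$ is at most $r/\epsilon$. Therefore $\|X\|\le C_1$ and $\|X\|_F^2\le C_1r/\epsilon\le Cu$.

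*Separation.* Let $\theta'\in\Theta_u$, and let $P$ project onto its envelope. Suppose that the first and third inequalities in (4) fail. Since $(I-P)(\Delta_k'-\Delta_1')=0$, we have
$$(I-P)(\Delta_k-\Delta)=-(I-P)(E_k-E_1)P_{\mathcal C}.$$
Condition (C3) implies $K\le M$. For $c_1\le1/(8M^2)$, it also gives
$$\operatorname{tr}\{(I-P)P_{\mathcal C}\}\le M\sum_k\|(E_k-E_1)P_{\mathcal C}\|_F^2\le4MKc_1r\le r/2.$$
Moreover, $\operatorname{tr}(PT)\le u\|T\|\le r/4$. Since $P$ commutes with $\Delta+E_1$ and $X$ is antisymmetric,
$$r/4\le\operatorname{tr}(P[\Delta,X])=-\operatorname{tr}(P[E_1,X])=-2\operatorname{tr}(E_1XP).$$
Lemma A2 with $s=1$, followed by Lemma A3, gives
$$r\le C\|E_1X\|_h\big(\sqrt u+\|E_1\|_h/h\big)\le2C\sqrt u\,\|E_1X\|_h.$$
This is the second inequality in (4) when $c_1$ is small enough. ∎

### A4. *Proof of Theorem 2*

We may assume $N\ge CN_*$, so that every $N_k\ge2$. Regard the maps $\mathcal L_i$ as acting on all real $p\times p$ matrices, with the Frobenius inner product. Each has operator norm at most $C$.

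Under $\theta$ or any $\theta'\in\Theta_u$, the covariance operator of $S_k^{(1)}$ is at most $C/N$ times the identity. The covariance operator $\Sigma$ of $\mathcal L_i(S_k^{(1)})$ therefore satisfies $\Sigma\le(C/N)\mathcal L_i\mathcal L_i^*$. Put $\mu=\|\mathcal L_i(E_k)\|_F^2$ and $\nu_i=\operatorname{tr}\{(\mathcal L_i\mathcal L_i^*)^2\}$. Independence of the two halves gives
$$\operatorname{var}U_k(\mathcal L_i)=2\langle\mathcal L_i(E_k),\Sigma\mathcal L_i(E_k)\rangle_F+\operatorname{tr}\Sigma^2\le C\Big(\frac\mu N+\frac{\nu_i}{N^2}\Big).\tag{A10}$$

Let $p_h=p\min(h,1)=prq_*/u$, which is at least one. Since $h\ge r/p$, condition (C2) and the convergence of $\sum_{n\ge1}n^{-4/3}$ give $\sum_j\omega_{jl}^4\le Cp_h$ for every $l$. Hence $\nu_1\le Cpp_h$.

The map $\mathcal L_2$ multiplies row $j$ on the right by $XW_j$, where $W_j=\operatorname{diag}(\omega_{j1},\dots,\omega_{jp})$. Using $\operatorname{tr}\{(AB)^2\}\le\operatorname{tr}(A^2B^2)$ for symmetric matrices, we obtain
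$$\nu_2=\sum_j\operatorname{tr}\{(X^TXW_j^2)^2\}\le\|X\|^2\sum_l(X^TX)_{ll}\sum_j\omega_{jl}^4\le Cup_h.$$
Finally, $\nu_3=pr$.

Our choice of $h$ gives
$$\frac{pp_h}{(uh^2)^2}=\frac{up_h}{(r^2/u)^2}=\frac{u^3p_h}{r^4}=N_*^2,\qquad \frac{pr}{r^2}\le N_*^2.$$
Thus $\nu_i/b_i^2\le CN_*^2$ and $1/b_i\le CN_*$ for $i=1,2,3$.

Under $\theta$, all $K+2$ statistics have mean zero. By (A10) and Chebyshev's inequality, the test fails to reject with probability at most $CN_*^2/N^2$.

Under $\theta'\in\Theta_u$, Proposition 2 shows that some statistic has mean $\mu\ge b_i$. Rejection requires this statistic to fall below $\mu/2$. By (A10), that has probability at most
$$C\Big(\frac1{Nb_i}+\frac{\nu_i}{N^2b_i^2}\Big)\le C\frac{N_*}N.$$
Adding the two bounds proves the theorem. ∎
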